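# QUANTIFYING THE CONVEXITY BEHIND NEARLY NONEXPANSIVE PROX MAPPINGS, GLOBALLY AND LOCALLY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a proper lower semicontinuous function on $\mathbb R^n$ has a firmly nonexpansive prox mapping only if it is convex. We prove a quantitative version in every real Hilbert space. Suppose a densely defined selection of a prox mapping increases squared distances $t^2$ by at most $\omega(t)^2$, where $\omega$ is continuous and nondecreasing and $\omega(t)/t$ is nonincreasing. Then the prox mapping of a single convex function approximates it within $34\rho(r)$ at every distance $r$ from a chosen point of its domain, where $\rho(r)$ is the largest solution of $\rho=\omega(\sqrt{r\rho})$. If the hypothesis holds only on a ball around that point, the conclusion holds on the ball eleven times smaller. In dimension at least two, the rate is optimal up to an absolute factor wherever $\rho(r)\le r$. In particular, nonexpansiveness up to an additive error $\eta$ gives a deviation of order $\eta^{2/3}r^{1/3}$ for $r\ge\eta$, and this order is attained in the plane.

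**Keywords:** *prox mappings, firm nonexpansiveness, nonconvex functions, stability, convex hulls, optimal rates, Hilbert spaces*

## 1 Introduction

Let $H$ be a real Hilbert space with norm $|\cdot|$. A function $f:H\to(-\infty,\infty]$, $f\not\equiv\infty$, has the *prox mapping*

$$\operatorname{prox}_f(z)=\operatorname{argmin}_x\{f(x)+\tfrac12|x-z|^2\},\tag{1.1}$$

whose values may be empty or contain several points. For convex lower semicontinuous (lsc) $f$, Moreau [12] showed that this mapping is single-valued everywhere and *firmly nonexpansive*:

$$|x_1-x_2|^2+|(z_1-x_1)-(z_2-x_2)|^2\le|z_1-z_2|^2\quad\text{for }x_i=\operatorname{prox}_f(z_i).\tag{1.2}$$

We call the mappings that arise from such functions *convex prox mappings*.

Rockafellar [14, Theorem 1] proved the converse in $\mathbb R^n$: an lsc function with a firmly nonexpansive prox mapping is convex. He also related the local property to variational convexity and raised the question of extensions to Hilbert space. In $\mathbb R^n$, plain nonexpansiveness already forces convexity. More generally, $\operatorname{prox}_f$ is $L$-Lipschitz exactly when $f+\frac12(1-1/L)|\cdot|^2$ is convex. For these results, under a prox-boundedness assumption, see Chen, Wang and Planiden [3] and Luo, Wang and Yang [11]. Gribonval and Nikolova [5] give related characterizations in Hilbert space. Variational convexity is studied through Moreau envelopes in [7, 8], and Bregman versions of prox mappings are treated in [16].

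These characterizations start from an exact inequality. They do not apply to a prox mapping with jumps, however small, and so they do not cover the condition

$$|x_1-x_2|\le|z_1-z_2|+\eta.\tag{1.3}$$

Lauga and Vaiter [10] show that several kinds of approximations to convex prox mappings satisfy (1.3). We ask the converse question. If the prox mapping of an arbitrary function is nearly nonexpansive, how close must it be to a convex prox mapping?

We answer this for general errors. A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t$ nonincreasing on $(0,\infty)$. Let $Z$ be $H$ or an open ball. We call $\operatorname{prox}_f$ *$\omega$-nonexpansive on $Z$* if it has a selection $T$, defined on a dense subset of $Z$, such that

$$|x_1-x_2|^2\le|z_1-z_2|^2+\omega(|z_1-z_2|)^2\tag{1.4}$$

whenever $x_i=T(z_i)$. The *rate* of the gauge is

$$\rho(r)=\text{the largest solution }\rho\ge0\text{ of }\ \rho=\omega(\sqrt{r\rho}),\qquad r\ge0.\tag{1.5}$$

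For instance, $\omega(t)=ct^p$ with $0\le p\le1$ has $\rho(r)=(c^2r^p)^{1/(2-p)}$.

Theorem 1 shows that if $\operatorname{prox}_f$ is $\omega$-nonexpansive on $H$ and $\bar z$ is in its domain, then one convex function $g$ satisfies

$$|x-\operatorname{prox}_g(z)|\le34\,\rho(|z-\bar z|)\quad\text{whenever }x\in\operatorname{prox}_f(z).\tag{1.6}$$

Rockafellar's global theorem follows from the case $\omega\equiv0$. Theorem 2 is the local counterpart, on a smaller ball, and needs no prox-regularity. Theorem 3 constructs, for each nonzero gauge, one function on the plane for which the order of (1.6) is attained at all radii with $\rho(r)\le r$. That function even satisfies the firm version of (1.4). Thus, in dimension at least two, a uniform approximation is guaranteed exactly when $\omega$ is bounded. In particular, (1.3) with $\eta>0$ does not guarantee one. The numerical constants have not been optimized.

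Several ingredients have precedents. The convex potential of a prox mapping comes from [12] and is central in [3, 5]. Approximating a nearly convex function by a convex one goes back to Hyers and Ulam [6], and Páles [13] treats distance-dependent errors on the line. In the Hyers–Ulam theorem, which concerns function values, the constant must grow with the dimension [9]. Monotonicity up to a constant error, which appears in Proposition 4, underlies the enlargements of Burachik, Iusem and Svaiter [2]. The step that produces the rate (1.5) is the addition of a radial convex penalty, whose curvature is fitted to $\omega$, before the convex hull is taken.

## 2 Potentials, gauges and their basic properties

Write $q=\frac12|\cdot|^2$, and let $\iota_C$ be the indicator of a set $C$. Stars denote conjugates, and $\partial$ is the subdifferential of convex analysis. Standard facts about these can be found in [1]. We use Moreau's characterization [12]:

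$$\begin{gathered}\text{the convex prox mappings are the gradients of the finite}\\ \text{continuous convex functions }\psi\text{ for which }q-\psi\text{ is convex.}\end{gathered}\tag{2.1}$$

In particular, translating the graph of a convex prox mapping in $H\times H$ gives another one. Also, for proper lsc convex $g$, the Moreau envelope $(g^*+q)^*$ is finite and differentiable, with gradient $I-\operatorname{prox}_g$.

The conditions on a gauge cost at most a factor of two. Indeed, let $T$ be defined on a convex set, and let $\mu(t)^2$ be the supremum of $|T(z_1)-T(z_2)|^2-|z_1-z_2|^2$ over $|z_1-z_2|\le t$, assumed finite. Cutting a segment into $n$ equal parts gives $\mu(nt)\le n\mu(t)$. Hence $\omega(t)=\sup_{\lambda\ge1}\mu(\lambda t)/\lambda$, extended by continuity at $0$, is a gauge with $\mu\le\omega\le2\mu$ on $(0,\infty)$.

For any $f\not\equiv\infty$, the *potential* $\varphi=(f+q)^*$ is lsc and convex, and

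$$x\in\operatorname{prox}_f(z)\quad\Longrightarrow\quad\varphi(z)=\langle z,x\rangle-f(x)-q(x)\ \text{ and }\ x\in\partial\varphi(z).\tag{2.2}$$

**Proposition 1** (passage to the potential). *If $\operatorname{prox}_f$ is $\omega$-nonexpansive on $Z$, then $\varphi$ is finite and continuous on $Z$, and (1.4) holds for all $z_i\in Z$ and $x_i\in\partial\varphi(z_i)$.*

**Proof.** Let $D$ be the domain of the selection $T$. For $z\in Z$, let $L(z)$ be the set of weak limits of sequences $T(z^\nu)$ with $z^\nu\in D$ and $z^\nu\to z$. By (1.4), $T$ is bounded on bounded sets, so $L(z)\neq\emptyset$. Taking limits in the subgradient inequality gives $L(z)\subset\partial\varphi(z)$. Thus the lsc convex function $\varphi$ is finite on the open set $Z$, and hence continuous there.

Let $x\in\partial\varphi(z)$ and $d\in H$. Choose $z^\nu=z+t^\nu d^\nu\in D$ with $t^\nu\downarrow0$ and $d^\nu\to d$. Monotonicity gives $\langle T(z^\nu)-x,d^\nu\rangle\ge0$, so some $x'\in L(z)$ has $\langle x'-x,d\rangle\ge0$. By separation, $x$ belongs to the closed convex hull of $L(z)$.

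Inequality (1.4) holds for $x_i\in L(z_i)$, by weak lower semicontinuity of the norm and continuity of $\omega$. It extends to the closed convex hulls by convexity of the norm. □

We turn to the rate. Clearly $\rho(0)=\omega(0)$, and $\rho\equiv0$ if $\omega\equiv0$. Otherwise $\omega$ is positive on $(0,\infty)$. For $r>0$, the ratio $\omega(\sqrt{r\rho})/\rho$ then decreases strictly and continuously from $\infty$ to $0$ as $\rho$ increases, so (1.5) has exactly one positive solution. A concave substitute for the rate is

$$h(r)=\inf\{a+\kappa r\mid a\ge0,\ \kappa\ge0,\ \omega(t)^2\le a^2+\kappa t^2\text{ for all }t\ge0\}.\tag{2.3}$$

**Proposition 2** (properties of the rate). *The function $h$ is finite, nonnegative, nondecreasing and concave on $[0,\infty)$. For $r>0$ and $t\ge0$,*

$$\min\{\rho(r)^2,\ \rho(r)t^2/r\}\le\omega(t)^2\le\max\{\rho(r)^2,\ \rho(r)t^2/r\},\tag{2.4}$$

$$\rho(r)\le h(r)\le2\rho(r).\tag{2.5}$$

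*Moreover, for each $r>0$ there is $\kappa_r\in[0,h(r)/r]$ such that*

$$\omega(t)^2\le h(r)^2+\kappa_rt^2\quad\text{and}\quad h(t)\le h(r)+\kappa_r(t-r)\quad\text{for all }t\ge0.\tag{2.6}$$

**Proof.** We may assume $\omega\not\equiv0$. Put $\rho=\rho(r)$ and $s=\sqrt{r\rho}$, so that $\omega(s)=\rho$ and $\omega(s)^2/s^2=\rho/r$. The two monotonicity properties of $\omega$ give (2.4), separately for $t\le s$ and $t\ge s$.

It follows that $(a,\kappa)=(\rho,\rho/r)$ is feasible in (2.3), so $h(r)\le2\rho$. For any feasible pair, taking $t=s$ gives $\rho^2\le a^2+\kappa r\rho$, which implies $\rho\le a+\kappa r$. This proves (2.5).

The first assertion holds because $h$ is the infimum of a nonempty family of nonnegative nondecreasing affine functions. For $r>0$ the infimum is attained, since the feasible set is closed and the objective has bounded level sets on it. A minimizing pair yields (2.6). □

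We will often use the consequence that $h(\lambda r)\le\lambda h(r)$ for $\lambda\ge1$. Call a radius $r>0$ *admissible* if $h(r)\le r/8$. Every radius larger than an admissible one is admissible.

The other radii are easy to handle. By (2.6),

$$r^2+\omega(r)^2\le(r+h(r))^2\quad\text{for }r>0.\tag{2.7}$$

Suppose $r=|z|$ is zero or not admissible, and let $P$ be any nonexpansive mapping with $P(0)=0$. Then

$$|x|^2\le r^2+\omega(r)^2\quad\Longrightarrow\quad|x-P(z)|\le34\rho(r).\tag{2.8}$$

For $r=0$ this is immediate. For $r>0$ it follows from $|x-P(z)|\le2r+h(r)\le17h(r)$.

For admissible radii we introduce the penalty

$$k(x)=\int_0^{|x|}h_0(t)\,dt,\qquad h_0(t)=\min\{h(t),t/8\}.$$

The function $h_0$ is continuous, concave and nondecreasing, with $h_0(0)=0$. Hence $k$ is nonnegative, convex and differentiable. Its gradient is $K(x)=h_0(|x|)x/|x|$, with $K(0)=0$.

**Proposition 3** (absorption of the error). *Let $x,x'\in H$ and $m=\langle x-x',K(x)-K(x')\rangle$. Then*

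$$|K(x)-K(x')|^2\le m/8.\tag{2.9}$$

*If $r$ is admissible and $|x|\le r$, then also*

$$\omega(|x-x'|)^2\le\tfrac32m+4h(r)^2.\tag{2.10}$$

**Proof.** The function $t-8h_0(t)$ is convex, nonnegative and zero at $0$, hence nondecreasing. Therefore $q-8k$ is convex. By (2.1), $8K$ is firmly nonexpansive, which is (2.9).

The radius $R=\max\{r,|x'|\}$ is admissible, so $h_0(R)=h(R)$. By (2.6), the concave function $h_0(t)-\kappa_Rt$ is maximized at $R$. It is therefore nondecreasing and nonnegative on $[0,R]$. Thus $k-\kappa_Rq$ is convex on the closed ball of radius $R$ around $0$, and

$$m\ge\kappa_R|x-x'|^2\ge\omega(|x-x'|)^2-h(R)^2.$$

If $h(R)\le2h(r)$, this proves (2.10). Otherwise $R=|x'|>2r$, and the Cauchy–Schwarz inequality gives

$$m\ge(|x'|-|x|)\big(h_0(|x'|)-h_0(|x|)\big)\ge\tfrac14Rh(R)\ge2h(R)^2.$$

Then $h(R)^2\le m/2$, and (2.10) follows again. □

The remaining error $4h(r)^2$ in (2.10) does not depend on $x'$. An error of that kind can be carried through convexification, one point at a time.

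**Proposition 4** (convexification). *Let $\varphi$ be a finite continuous convex function on $H$ such that $u=q-\varphi$ is bounded below. There is a convex prox mapping $P$ with the following property. If $x\in\partial\varphi(z)$, $y=z-x$ and $\varepsilon\ge0$ satisfy*

$$\langle z'-z,y'-y\rangle\ge\tfrac14|y'-y|^2-\varepsilon\quad\text{for all }z'\in H,\ y'\in z'-\partial\varphi(z'),\tag{2.11}$$

*then $|x-P(z)|^2\le4\varepsilon$.*

**Proof.** Put $F=\varphi^*-q$. Since $\varphi=\varphi^{**}$, we have $u(z)=\inf_x\{F(x)+q(z-x)\}$, and so $u^*=F^*+q$. Because $u$ is finite and bounded below, $F^*$ is proper, and then so is $g=F^{**}$. The greatest lsc convex minorant of $u$ is thus $G=u^{**}=(g^*+q)^*$. Take $P=\operatorname{prox}_g=I-\nabla G$.

Given (2.11), set

$$d=x-P(z)=\nabla G(z)-y,\qquad p=z+\tfrac12d,\qquad\gamma=\varepsilon+\tfrac14|d|^2.$$

From $|y'-y|^2\ge2\langle d,y'-y\rangle-|d|^2$ we get

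$$\langle z'-p,y'-y\rangle\ge-\gamma\quad\text{for all }z'\in H,\ y'\in z'-\partial\varphi(z').\tag{2.12}$$

Let $u_y=u-\langle y,\cdot\rangle$ and $G_y=G-\langle y,\cdot\rangle$. For $s\in H$, the function $t\mapsto u_y(p+t(s-p))$ is locally Lipschitz. Where its derivative exists, it equals $\langle y'-y,s-p\rangle$ for $z'=p+t(s-p)$ and any $y'\in z'-\partial\varphi(z')$. By (2.12), this derivative is at least $-\gamma/t$ for $t>0$. Integration gives

$$G_y(p+t(s-p))+\gamma\log t\le u_y(p+t(s-p))+\gamma\log t\le u_y(s)\quad\text{for }0<t\le1.$$

The left side is continuous and convex in $s$, so it is at most $G_y(s)$. Take $s=z$, divide the resulting inequality by $1-t$, and let $t\uparrow1$. We obtain $\langle\nabla G_y(z),p-z\rangle\le\gamma$, that is, $\frac12|d|^2\le\varepsilon+\frac14|d|^2$. □

For a finite continuous convex function $\varphi$ on $H$, call a pair $(z,x)\in\operatorname{gph}\partial\varphi$ *controlled* if (1.4) holds between it and every pair in $\operatorname{gph}\partial\varphi$. The next result does not require all pairs to be controlled, and this is what will allow us to localize.

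**Proposition 5** (estimate at controlled pairs). *Let $\varphi$ be a finite continuous convex function on $H$ for which $(0,0)$ is a controlled pair. There is a convex prox mapping $P$ with $P(0)=0$ such that $|x-P(z)|\le34\rho(|z|)$ for every controlled pair $(z,x)$.*

**Proof.** If no radius is admissible, (2.8) allows $P\equiv0$. Assume that some radius is admissible, and put

$$\tilde\varphi=(\varphi^*+k)^*.$$

This proper lsc convex function is at most $\varphi$, so it is finite and continuous. By the sum rule,

$$\operatorname{gph}\partial\tilde\varphi=\{(z+K(x),x)\mid x\in\partial\varphi(z)\}.$$

Let $(z,x)$ be controlled, let $r\ge|x|$ be admissible, and let $(z',x')\in\operatorname{gph}\partial\varphi$ be arbitrary. Write

$$y=z-x,\qquad\tilde z=z+K(x),\qquad\tilde y=\tilde z-x,$$

and likewise with primes. Let $\Delta$ denote the difference between the primed and unprimed quantities, and put $m=\langle\Delta x,\Delta K\rangle$.

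We have $|\Delta x|^2\le|\Delta z|^2+\omega(|\Delta x|)^2$. This is trivial if $|\Delta x|\le|\Delta z|$, and otherwise follows from (1.4) because $\omega$ is nondecreasing. Equivalently,

$$\langle\Delta x,\Delta y\rangle+\tfrac12|\Delta y|^2\ge-\tfrac12\omega(|\Delta x|)^2.$$

Also, $|\Delta y|^2=|\Delta\tilde y-\Delta K|^2\le\frac32|\Delta\tilde y|^2+3|\Delta K|^2$. Together with Proposition 3, these inequalities give

$$\begin{aligned}\langle\Delta\tilde z,\Delta\tilde y\rangle-\tfrac14|\Delta\tilde y|^2
&=\langle\Delta x,\Delta y\rangle+m+\tfrac34|\Delta\tilde y|^2\\
&\ge m-\tfrac32|\Delta K|^2-\tfrac12\omega(|\Delta x|)^2\\
&\ge\tfrac1{16}m-2h(r)^2.\end{aligned}\tag{2.13}$$

We check next that $q-\tilde\varphi$ is bounded below. For the pair $(0,0)$ and a fixed admissible $r$, (2.13) reads

$$\langle\tilde z',\tilde y'\rangle\ge\tfrac14|\tilde y'|^2+\tfrac1{16}|x'|h_0(|x'|)-2h(r)^2.$$

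If $h(r)=0$, the right side is never negative. If $h(r)>0$, it is negative only when $x'$ and $\tilde y'$ lie in a fixed bounded set. Since $\tilde z'=x'+\tilde y'$, it follows that outside some ball, $q-\tilde\varphi$ is nondecreasing along rays from $0$. On that ball $\partial\varphi$ is bounded, because $(0,0)$ is controlled. Hence $\varphi$, and with it $\tilde\varphi$, is bounded above there. This gives the required lower bound.

Let $P_0$ be the mapping that Proposition 4 provides for $\tilde\varphi$. By (2.13), we have $|x-P_0(\tilde z)|^2\le8h(r)^2$. Since $P_0$ is nonexpansive and $|\tilde z-z|\le h(r)$,

$$|x-P_0(z)|\le4h(r)\quad\text{if }(z,x)\text{ is controlled and }r\ge|x|\text{ is admissible.}\tag{2.14}$$

Take $P=P_0-P_0(0)$, and let $(z,x)$ be controlled. If $r=|z|$ is zero or not admissible, (2.8) applies. Otherwise $|x|\le2r$ by (2.7). Using (2.14) for $(z,x)$ and for $(0,0)$, we get

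$$|x-P(z)|\le4h(2r)+4h(r)\le12h(r)\le24\rho(r).\qquad\square$$

## 3 Main results

Throughout this section, $\omega$ is a gauge with rate $\rho$. The first two theorems apply to any $f:H\to(-\infty,\infty]$ with $f\not\equiv\infty$.

**Theorem 1** (global stability). *Suppose $\operatorname{prox}_f$ is $\omega$-nonexpansive on $H$, and let $\bar x\in\operatorname{prox}_f(\bar z)$. There is a proper lsc convex function $g$ with $\operatorname{prox}_g(\bar z)=\bar x$ such that*

$$|x-\operatorname{prox}_g(z)|\le34\,\rho(|z-\bar z|)\quad\text{for all }z\in H\text{ and }x\in\operatorname{prox}_f(z).\tag{3.1}$$

**Proof.** By Proposition 1, the potential $\varphi$ is finite and continuous, and all pairs in $\operatorname{gph}\partial\varphi$ are controlled. Apply Proposition 5 to $\varphi(\bar z+\cdot)-\langle\bar x,\cdot\rangle$, and translate the graph of the resulting mapping by $(\bar z,\bar x)$. This gives the estimate for all $x\in\partial\varphi(z)$, and (2.2) yields (3.1). □

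The case without error contains [14, Theorem 1]. It can also be reached through the known theory of differentiable conjugates, as [3] does in $\mathbb R^n$ by means of [15]. We include the deduction to make the connection explicit.

**Corollary** (exact case). *If $f$ is lsc and $\operatorname{prox}_f$ has a nonexpansive selection on a dense subset of $H$, then $f$ is convex.*

**Proof.** With $\omega\equiv0$, the preceding proof gives $\partial\varphi=\operatorname{prox}_g=\nabla(g+q)^*$. After adding a constant to $g$, we have $\varphi=(g+q)^*$. Then $g+q=(f+q)^{**}$, so $g\le f$.

Let $x=\operatorname{prox}_g(z)$, and take $z^\nu\to z$ in the domain of the selection $T$. Then $T(z^\nu)\to x$, and (2.2) gives

$$f(T(z^\nu))\to\langle z,x\rangle-\varphi(z)-q(x)=g(x).$$

By lower semicontinuity, $f=g$ on $\operatorname{dom}\partial g$. By the Brøndsted–Rockafellar theorem, every $x\in\operatorname{dom}g$ is a limit of points $x^\nu\in\operatorname{dom}\partial g$ with $g(x^\nu)\to g(x)$. Hence $f\le g$ everywhere. □

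On the local level, some shrinking of the neighborhood is to be expected even for $\omega\equiv0$. Drori [4] showed that a convex function with a nonexpansive gradient on an open convex set need not extend to such a function on the whole space. A fixed ratio of radii turns out to suffice for all gauges.

**Theorem 2** (local stability). *Let $\bar x\in\operatorname{prox}_f(\bar z)$ and $R>0$. Suppose $\operatorname{prox}_f$ is $\omega$-nonexpansive on the open ball $Z$ of radius $11R$ around $\bar z$. There is a proper lsc convex function $g$ on $H$ with $\operatorname{prox}_g(\bar z)=\bar x$ such that*

$$|x-\operatorname{prox}_g(z)|\le34\,\rho(|z-\bar z|)\quad\text{whenever }|z-\bar z|\le R\text{ and }x\in\operatorname{prox}_f(z).$$

**Proof.** Use Proposition 1, translate the potential as in Theorem 1, and subtract a constant. We may then assume that $\bar z=\bar x=0$ and $\varphi\ge\varphi(0)=0$. If $R$ is not admissible, no smaller radius is, and (2.8) allows $g=\iota_{\{0\}}$. So let $R$ be admissible. By (2.6),

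$$\omega(t)^2\le R^2/64+t^2/8\quad\text{for all }t\ge0.\tag{3.2}$$

With $B_s$ denoting the closed ball of radius $s$ around $0$, define

$$\varphi_1=\varphi+\iota_{B_{8R}},\qquad\varphi_2=(\varphi_1^*+\iota_{B_{5R}})^*.$$

We have $0\le\varphi_1^*\le8R|\cdot|$. Therefore both $\varphi_1^*$ and $\varphi_2$ are finite, convex and continuous. By the sum rule, $\operatorname{gph}\partial\varphi_2$ consists of the pairs

$$(z'+\lambda x',x')\quad\text{with }x'\in\partial\varphi_1(z'),\ |x'|\le5R,\ \lambda\ge0,\text{ and }\lambda=0\text{ unless }|x'|=5R.\tag{3.3}$$

Let $|z|\le R$ and $x\in\partial\varphi(z)$. Then $|x|\le2R$ by (1.4) and (2.7), so $(z,x)\in\operatorname{gph}\partial\varphi_2$. We show that this pair is controlled for $\varphi_2$ by comparing it with an arbitrary pair (3.3).

Suppose first that $|z'|=8R$. Monotonicity of $\partial\varphi_1$ gives $\langle z',x'\rangle\ge0$, so $|z'+\lambda x'|\ge8R$. Then

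$$|z'+\lambda x'-z|\ge7R\ge|x'-x|,$$

which is more than is needed.

Suppose now that $|z'|<8R$. Then $x'\in\partial\varphi(z')$, and (1.4) holds between $(z,x)$ and $(z',x')$. Its right side is nondecreasing in the distance between the first components. It therefore suffices to show that $\langle z'-z,x'\rangle\ge0$ when $|x'|=5R$.

As in the usual proofs of the Baillon–Haddad theorem, we take a gradient step. The point $z''=z'-\frac12x'$ belongs to $Z$. For $x''\in\partial\varphi(z'')$, (1.4) and (3.2) give

$$|x''-x'|^2\le\tfrac98\cdot\tfrac{25}4R^2+\tfrac1{64}R^2\le9R^2.$$

Hence $\langle x'',x'\rangle\ge25R^2-15R^2=10R^2$. Two subgradient inequalities now yield

$$\langle z',x'\rangle\ge\varphi(z')\ge\varphi(z'')+\tfrac12\langle x'',x'\rangle\ge5R^2\ge\langle z,x'\rangle.$$

Thus all these pairs $(z,x)$, including $(0,0)$, are controlled for $\varphi_2$. Proposition 5 completes the proof. □

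The localized mapping $\operatorname{prox}_f^B$ of [14], for an open ball $B$, is the restriction to $B$ of $\operatorname{prox}_{f+\iota_B}$. Theorem 2 covers it, since lower semicontinuity was not assumed. For $\omega\equiv0$, we find that $\operatorname{prox}_f^B$ is single-valued and nonexpansive around a point exactly when it agrees with a convex prox mapping around that point. The example in [14], where firm nonexpansiveness holds without variational convexity, is verified there through such an agreement. Theorem 2 shows that every example must have this form.

We now prove that the rate is optimal, even when the left side of (1.4) is strengthened to that of (1.2).

**Theorem 3** (optimality of the rate). *Let $\dim H\ge2$ and $\omega\not\equiv0$. There is an lsc function $f\ge0$ whose prox mapping is single-valued and Lipschitz on $H$, fixes $0$, and satisfies*

$$|x_1-x_2|^2+|(z_1-x_1)-(z_2-x_2)|^2\le|z_1-z_2|^2+\omega(|z_1-z_2|)^2\tag{3.4}$$

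*for $x_i=\operatorname{prox}_f(z_i)$, while for every proper lsc convex $g$ and every $r>0$,*

$$\sup_{|z|\le r}|\operatorname{prox}_f(z)-\operatorname{prox}_g(z)|\ge\frac{\min\{\rho(r),r\}}{40000}.\tag{3.5}$$

**Proof.** We first take $H=\mathbb R^2$ and write $x=(a,b)$. Let $w(a)=\min\{h(a),a\}/100$ for $a\ge0$. This function is continuous, concave and nondecreasing, with $w(0)=0$. By (2.5),

$$\tfrac1{100}\min\{\rho(a),a\}\le w(a)\le\tfrac1{50}\min\{\rho(a),a\}.\tag{3.6}$$

The set $C=\{(a,b)\mid a\ge0,\ |b|\le w(a)\}$ is closed and convex. For $j\in\mathbb Z$, put

$$r_j=4^j,\qquad\sigma_j=\sqrt{w(r_j)/r_j}\in(0,\tfrac1{10}],\qquad A_j=\begin{pmatrix}\sigma_j^2/2&\sigma_j\\ \sigma_j&1\end{pmatrix},$$

and define

$$f_j(x)=r_ja-\tfrac12r_j^2+\tfrac12\langle x,A_jx\rangle,\qquad f=\sup\nolimits_jf_j+\iota_C.$$

Completing the square in each of the two variables shows that

$$-\langle d,A_jd\rangle\le\min\{\tfrac12\sigma_j^2d_1^2,\ d_2^2\}\quad\text{for }d=(d_1,d_2).\tag{3.7}$$

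Thus $f$ is lsc, $f(0)=0$, and $f+\frac12q$ is convex. It follows that $\operatorname{prox}_f$ is single-valued and $2$-Lipschitz.

*The active indices.* On $C$ we have

$$\big|f_j(x)-q(x)+\tfrac12(a-r_j)^2\big|=\big|\sigma_jab+\tfrac14\sigma_j^2a^2\big|\le a^2/100.$$

For $a>0$, some index $i$ has $|a-r_i|\le3a/5$, and then $f_i(x)\ge q(x)-0.19a^2$. An index with $|a-r_j|>2a/3$ has $f_j(x)\le q(x)-0.21a^2$. Hence the supremum is attained, and only at indices with

$$a/3\le r_j\le5a/3.\tag{3.8}$$

These estimates also give $0\le f(x)\le|x|^2$ on $C$, so $\operatorname{prox}_f(0)=0$. By (3.8), $f=f_j$ on the rectangle

$$D_j=[r_j,2r_j]\times[-w(r_j),w(r_j)]\subset C.$$

*Verification of (3.4).* Let $x=\operatorname{prox}_f(z)$ and $x'\in C$, and put $d=x'-x$ and $t=|d|$. We claim that

$$\langle z-x,d\rangle\le f(x')-f(x)+\omega(t)^2/64.\tag{3.9}$$

By optimality, the left side is at most the directional derivative $f'(x;d)$. If $x=0$, this derivative is $0$, and (3.9) holds. Otherwise $a>0$, and by (3.8), $f$ is a maximum of finitely many $f_j$ near $x$ in $C$. For some index $j$ active at $x$, we therefore have

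$$f'(x;d)=\langle\nabla f_j(x),d\rangle\le f(x')-f(x)-\tfrac12\langle d,A_jd\rangle.$$

Since $a\le3r_j$,

$$|d_2|\le2w(3r_j+t)\le8w(\max\{r_j,t\}).$$

If $t\le r_j$, then (3.6), (3.7) and (2.4) give

$$-\langle d,A_jd\rangle\le\min\Big\{\frac{\rho(r_j)t^2}{100r_j},\ \Big(\frac8{50}\Big)^2\rho(r_j)^2\Big\}\le\frac{\omega(t)^2}{32}.$$

If $t>r_j$, we use $\min\{\rho(t),t\}\le\omega(t)$, which follows from (2.4) with $r=t$. It gives $|d_2|\le\frac8{50}\omega(t)$, and (3.7) yields the same bound. This proves (3.9).

Add (3.9) for $(z_1,x_1)$ and $(z_2,x_2)$, each tested at the other point, and use $|x_1-x_2|\le2|z_1-z_2|$. With $y_i=z_i-x_i$, we obtain

$$-\langle x_1-x_2,y_1-y_2\rangle\le\tfrac1{32}\omega(|x_1-x_2|)^2\le\tfrac18\omega(|z_1-z_2|)^2.$$

This implies (3.4).

*Verification of (3.5).* Let $P$ be any nonexpansive gradient mapping on $\mathbb R^2$. Fix $j$, abbreviate $\sigma=\sigma_j$, $A=A_j$ and $W=w(r_j)=\sigma^2r_j$, and put $S=I+A$. The matrix $S$ is positive definite, with norm at most $3$. For $x\in D_j$, let

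$$z(x)=x+\nabla f_j(x)=Sx+(r_j,0).$$

Then $|z(x)|\le4r_j$. Moreover $\operatorname{prox}_f(z(x))=x$. In the interior of $D_j$ this holds because $x$ is a stationary point of the convex objective in (1.1), and on the boundary it follows by continuity. Thus the Lipschitz mapping $E(x)=P(z(x))-x$ satisfies

$$|E(x)|\le e:=\max_{|z|\le4r_j}|P(z)-\operatorname{prox}_f(z)|\quad\text{on }D_j.$$

Let $J$ be the average over $x\in D_j$ of the Jacobian of $P$ at $z(x)$, which exists almost everywhere. Because $P$ is a nonexpansive gradient, $J$ is symmetric and $J\preceq I$. The average Jacobian of $E$ is $JS-I$. Integrating parallel to the sides of $D_j$ shows that its first column has norm at most $2e/r_j=2\sigma^2e/W$, and its second has norm at most $e/W$.

The matrix $N=S(JS-I)$ is symmetric, and $N\preceq S^2-S=A+A^2$. Its columns have norms at most $6\sigma^2e/W$ and $3e/W$. By symmetry, the smaller bound applies to both off-diagonal entries. For $v=(1,-\sigma)$, therefore,

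$$\langle v,Nv\rangle=N_{11}-2\sigma N_{21}+\sigma^2N_{22}\ge-(6+12\sigma+3)\frac{\sigma^2e}W\ge-\frac{11\sigma^2e}W.$$

On the other hand, $Av=(-\sigma^2/2,0)$, so

$$\langle v,Nv\rangle\le\langle v,Av\rangle+|Av|^2=-\tfrac12\sigma^2+\tfrac14\sigma^4\le-\tfrac{11}{25}\sigma^2.$$

Hence $e\ge w(r_j)/25$. Given $r>0$, choose $j$ with $4r_j\le r<16r_j$. Then $w(r_j)\ge w(r)/16$, and (3.6) gives (3.5).

For general $H$, write $H=\mathbb R^2\oplus H'$ and let $f$ be independent of the second component. Its prox mapping is the identity in that component, so (3.4) persists. Restricting $\operatorname{prox}_g$ to $\mathbb R^2$ and projecting onto $\mathbb R^2$ gives a nonexpansive gradient mapping, to which the preceding argument applies. □

For a nonzero gauge, $\rho\le\sup\omega$ and $\rho(s^2/\omega(s))=\omega(s)$ for $s>0$, and $\rho$ is nondecreasing. Theorems 1 and 3 therefore settle the question of uniform approximation when $\dim H\ge2$: every prox mapping that is $\omega$-nonexpansive on $H$ lies at finite uniform distance from a convex prox mapping if and only if $\omega$ is bounded. The additive error (1.3) corresponds to an unbounded gauge.

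**Example** (additive errors). *Let $\eta>0$. Suppose $\operatorname{prox}_f$ has a selection satisfying (1.3) on a dense subset of $H$, and let $\bar z$ be in its domain. Then some proper lsc convex $g$ satisfies*

$$|x-\operatorname{prox}_g(z)|\le34\big(\eta+(4\eta^2|z-\bar z|)^{1/3}\big)\quad\text{whenever }x\in\operatorname{prox}_f(z).$$

*If $\dim H\ge2$, there is such an $f$ for which the left side of (3.5) is at least $\eta^{2/3}r^{1/3}/40000$, for every proper lsc convex $g$ and every $r\ge\eta$.*

**Detail.** Condition (1.3) is (1.4) for the gauge $\omega(t)=\sqrt{\eta^2+2\eta t}$. With $\beta=(4\eta^2r)^{1/3}$, equation (1.5) becomes $\rho^2=\eta^2+\beta^{3/2}\rho^{1/2}$. This implies $\rho\ge\max\{\eta,\beta\}$, and division by $\rho$ then gives $\rho\le\eta+\beta$. For $r\ge\eta$ we also have $\min\{\rho,r\}\ge\eta^{2/3}r^{1/3}$. The two assertions now follow from Theorems 1 and 3. □
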